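# Testing unidimensionality along a direction chosen from the first singular vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether one index per array summarizes a probe set can be tested by projecting the second singular vector of the data matrix on a target direction. Existing theory needs that direction to be fixed in advance or built from known groups of arrays. We ask whether it may be chosen, by an algorithm or by eye, after the first singular vector has been seen. We find the limiting null distribution for an arbitrary rule of choice. No rule is conservative, and the largest variance inflation is an explicit function of a Fisher information and the two leading singular values. The inflation can be measured without knowing the rule: add known noise of vanishing scale $\tau$ to the first-dimension scores before they are seen, and record how much of it reappears in the chosen direction. With $n$ arrays, a test that is valid for all rules and agrees with the original test on fixed directions exists if and only if $n\tau^2\to\infty$. We also give a finite-sample calibration that allows any number of probes.

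## 1. Introduction

An oligonucleotide microarray measures a gene through a set of probes, so $n$ arrays and $m$ probes yield an $n\times m$ intensity matrix $Y$. The multiplicative model of Li and Wong (2001) treats $Y$ as a rank-one matrix plus noise. Write the singular value decomposition (SVD) as $Y=\sum_j\hat\lambda_ju_j\hat\phi_j^T$, with $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, and put $\hat\theta_j=\hat\lambda_ju_j$. The entries of $\hat\theta_1$ are the usual expression indices.

Feng and He (2009) allowed a second, random dimension and tested whether its mean is zero. For a unit vector $a$, called the target direction, their statistic is asymptotically equivalent to
$$T=\sqrt n\,a^Tu_2. \tag{1.1}$$
They proved that $T$ is asymptotically standard normal when $a$ is fixed and orthogonal to the mean $\mu_1$ of the first dimension. As $\mu_1$ is unknown, they assumed a few known groups of arrays on which it is constant. The robust tests of Feng and He (2014) keep this requirement.

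We study a different way to choose $a$: look at $\hat\theta_1$ first, and take any direction orthogonal to it. One might contrast bright arrays with dim ones, contrast clusters found in the indices, or use a curved function of the indices to detect saturation. In a normal linear model this freedom costs nothing, because residuals may be tested against any function of the fitted values [Tukey (1949); Milliken and Graybill (1970)]. Since $\hat\theta_2\perp\hat\theta_1$, one might expect the same of the SVD.

This expectation fails for the probe sets of most interest. Feng and He (2009) examined those with $\hat\lambda_2^2/\hat\lambda_1^2>0.1$, and the ratio is $0.168$ in their leading example, Gene CXCL5. Suppose that the variance of the second dimension in their simulation model is raised to give this ratio. A nominal 5% test that contrasts the brighter half of the arrays with the dimmer half then has limiting type I error 35%.

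General methods for data-driven choices include protection against all candidates at once [Berk et al. (2013)], which here would mean a critical value of order $\sqrt n$. Others rerun the selection algorithm [Liu, Markovic-Voronov and Taylor (2022)], which cannot be done with a human choice. Others add noise in order to withhold information from the selection step [Tian and Taylor (2018); Rasines and Young (2023); Leiner et al. (2025)]. For recent developments see Dharamshi et al. (2024), Dharamshi, Zou and Witten (2026) and Banerjee (2026). Our noise is asymptotically negligible and serves only to measure the effect of the choice. Correlating the output of a procedure with a known perturbation of its input is an established way to estimate degrees of freedom [Breiman (1992); Ye (1998); Ramani, Blu and Unser (2008)] and to audit privacy in a single run [Andrew et al. (2024)]. What we add is that one such number determines the whole null distribution of (1.1), with no smoothness of the rule.

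In Section 2 we find that distribution and its worst case. In Section 3 we correct the test, determine how little noise suffices, and give a finite-sample version. Section 4 contains examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and estimation

### 2.1. The multiplicative model

We use the model
$$Y=\theta_1\phi_1^T+\theta_2\phi_2^T+\sigma\mathcal E, \tag{2.1}$$
with the following assumptions as $n\to\infty$.

- **(M1)** The number $m\ge2$ is fixed, and $\phi_1,\phi_2\in\mathbb R^m$ are orthonormal.
- **(M2)** For $j=1,2$, we have $\theta_{ji}=\mu_{ji}+\xi_{ji}$, where $\xi_{j1},\xi_{j2},\dots$ are i.i.d. with mean zero and finite variance $\sigma_j^2$. The entries of $\mathcal E$ are i.i.d. $N(0,1)$. These three collections are independent, and $\sigma_1\ge0$, $\sigma_2>0$, $\sigma>0$.
- **(M3)** $\|\mu_1\|^2/n\to\mu^2$, $\max_i|\mu_{1i}|=o(\sqrt n)$, and $\gamma_1>\gamma_2$, where $\gamma_1=\mu^2+\sigma_1^2+\sigma^2$ and $\gamma_2=\sigma_2^2+\sigma^2$.
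- **(M4)** $\mu_2\perp\mu_1$ and $\|\mu_2\|=O(1)$.

The null hypothesis is $H_0:\mu_2=0$, and (M4) also covers local alternatives. No group structure is assumed for $\mu_1$. Put
$$r=\gamma_2/\gamma_1,\qquad \hat r=\hat\lambda_2^2/\hat\lambda_1^2 .$$
By the law of large numbers for $Y^TY/n$, we have $\hat\lambda_j^2/n\to\gamma_j$ and $|\hat\phi_j^T\phi_j|\to1$ in probability for $j=1,2$.

The $\hat\phi_j$ are taken to be measurable functions of $Y^TY$. The sign of $\hat\phi_1$ is fixed by $\hat\phi_1^Tv_0\ge0$, for a given $v_0$ with $\phi_1^Tv_0>0$. For intensities, $v_0$ can be the vector of ones.

Complete $\phi_1,\phi_2$ to an orthonormal basis, and write
$$x=Y\phi_1,\qquad W=(W_2,\dots,W_m)=Y(\phi_2,\dots,\phi_m).$$
Then $x$ and $W$ are independent. We use $\|W\|$ for the operator norm, $\Pi_v$ for the projection on $v^\perp$, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$ for $0<\alpha<1$.

### 2.2. Directions chosen from the first singular vector

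**Definition 2.1.** A *rule* is a sequence of unit vectors $a=a_n(\hat\theta_1,\omega)$ such that $\max_i|a_i|\to0$ and $a^Tu_1\to0$ in probability. Here $a_n$ is any measurable function, and $\omega$ is external randomness, independent of $(\theta_1,\theta_2,\mathcal E)$.

The function $a_n$ may use array labels or prior knowledge, including the true parameters. The condition on $\max_i|a_i|$ is the one imposed by Feng and He (2009).

Let $f$ be the density of $x_i-\mu_{1i}$, let $\ell=-f'/f$, and let $\mathcal I=\int\ell^2f\le\sigma^{-2}$ be its Fisher information. Define
$$c_n=\sqrt{\frac{\gamma_1}{n}}\sum_{i=1}^na_i\,\ell(\hat\theta_{1i}-\mu_{1i}),\qquad 
V_n=1+\frac{r^2c_n^2}{(1-r)^2},\qquad 
\delta_n=\frac{a^T\mu_2}{\sqrt{\gamma_2}}. \tag{2.2}$$
Write $F(q;\delta,V)=P(|N(\delta,V)|\le q)$.

**Theorem 2.1.** *Under (M1)–(M4), for every rule,*
$$\sup_{q\ge0}\big|P(|T|\le q\mid\hat\theta_1,\omega)-F(q;\delta_n,V_n)\big|\to0\quad\text{in probability}.$$

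The reason for the inflation is that $\hat\phi_1$ errs by order $n^{-1/2}$, so $\hat\theta_1$ contains a copy of $W_2$ with norm of order one. The number $c_n$ measures how much of this copy the rule passes on to $a$.

**Corollary 2.2.** *Under $H_0$ and (M1)–(M3), every rule satisfies*
$$\alpha\le\liminf P(|T|>z_\alpha)\le\limsup P(|T|>z_\alpha)\le2\Phi\big(-z_\alpha/\sqrt{V^*}\big),$$
*where*
$$V^*=1+(\gamma_1\mathcal I-1)\frac{r^2}{(1-r)^2}. \tag{2.3}$$
*Each of the two bounds is attained by some rule.*

By the Cramér–Rao inequality, $\gamma_1\mathcal I\ge1$, with equality exactly when $\mu^2=0$ and $f$ is normal. Tukey's principle therefore carries over to the SVD only in that case. Intensity data, whose mean is large relative to their spread, are far from it.

## 3. Hypothesis testing

Formula (2.2) involves the unknown vector $\mu_1$ and the unknown density $f$. In this section we estimate $c_n$ without estimating either.

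### 3.1. Test with a tracer

Fix a nonrandom $\tau=\tau_n$ and proceed as follows.

1. Draw $g\sim N(0,I_n)$ independently of everything else. We call $g$ the *tracer*. Show the analyst only $s=\hat\theta_1+\tau g$.
2. The analyst returns a unit vector $a=a_n(s,\omega)$ orthogonal to $s$, with $\max_i|a_i|\to0$ in probability.
3. Reject $H_0$ if $|T^*|>z_\alpha$, where
$$\hat c=\frac{\hat\lambda_1\,a^Tg}{n\tau},\qquad T^*=\frac{T}{\sqrt{1+\hat r^2\hat c^2/(1-\hat r)^2}}. \tag{3.1}$$

The choice in Step 2 is made once, and the function $a_n$ need not be disclosed.

**Theorem 3.1.** *Assume (M1)–(M4), $\tau\to0$ and $n\tau^2\to\infty$. For every choice in Step 2, $\hat c-c_n\to0$ in probability, and*
$$\sup_{q\ge0}\big|P(|T^*|\le q\mid\hat\theta_1,g,\omega)-F(q;\delta_n/\sqrt{V_n},1)\big|\to0\quad\text{in probability}.$$
*In particular, the type I error tends to $\alpha$.*

The theorem also gives the local power. For distant alternatives, note that $|\hat c|\le\hat\lambda_1\|g\|/(n\tau)$. Hence $|T^*|\to\infty$ in probability if $\hat\lambda_1=O_p(\sqrt n)$ and both $|a^Tu_2|$ and $1-\hat r$ stay away from zero.

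### 3.2. The necessary amount of noise

A *fixed direction* is a nonrandom unit vector $a_0$ with $\max_i|a_{0i}|\to0$ and $a_0^T\mu_1=o(\sqrt n)$, submitted in Step 2 as $a\propto\Pi_sa_0$. Such a direction needs no correction.

We say that a sequence of tests $D_n(Y,g,a)\in\{0,1\}$ *extends* the original test if it equals $1\{|T|>z_\alpha\}$ with probability tending to one, for every fixed direction and every null model satisfying (M1)–(M3). The test sees the chosen vector $a$, but not the rule that produced it.

**Theorem 3.2.** *Let $\tau\ge0$ and $\tau\to0$. An extension with $\limsup P(D_n=1)\le\alpha$ for every null model and every choice in Step 2 exists if and only if $n\tau^2\to\infty$. If this condition fails, then for every extension the limit superior can be made arbitrarily close to one by a suitable null model and rule.*

The case $\tau=0$ shows that no such correction is possible once the unperturbed $\hat\theta_1$ has been used in an unknown way.

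### 3.3. Finite-sample calibration

In this subsection we drop (M1)–(M4). Let $n\ge4$, $m\ge2$ and $\tau>0$ be arbitrary, and use the following null hypothesis.

- **(S)** For some orthonormal basis $\phi_1,\dots,\phi_m$, the conditional law of $W$ given $x$ is invariant under $W\mapsto OW$ for all orthogonal $O$, and $W\ne0$ almost surely.

This holds in Model (2.1) under $H_0$ when $\theta_2$ is normal, including $\sigma_2=0$. It allows any distribution for $x$ and any number of further normal random dimensions.

Let $u_0$ be the normalized component of $g$ orthogonal to $u_1$ and $u_2$. For $\kappa=(\kappa_1,\kappa_2)$, let $\nu(\kappa)$ be the normalized cross product of $u_1+\kappa_1u_2+\kappa_2u_0$ and $s$, taken in the space with basis $(u_1,u_2,u_0)$. At most one $\kappa$ makes these two vectors parallel, and we omit it.

Fix a small $\epsilon\in(0,\alpha)$, and let $q_\epsilon$ be the upper $\epsilon$ quantile of $\mathrm{Beta}(\frac12,\frac{n-3}2)$. With $\hat\lambda_3=0$ if $m=2$, set
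$$\mathcal K=\{\kappa:\ \kappa_1^2\le\hat r,\ \kappa_2^2\le q_\epsilon\hat\lambda_3^2/\hat\lambda_1^2\},\qquad G(\kappa_1)=\frac{(1-\hat r)\kappa_1}{\hat r+\kappa_1^2}.$$
The $p$-value is obtained by maximizing over this rectangle:
$$p=\epsilon+\sup_{\kappa\in\mathcal K}\left[\frac{1-\{a^T\nu(\kappa)\}^2}{1+G(\kappa_1)^2}\right]^{(n-3)/2}. \tag{3.2}$$

**Theorem 3.3.** *(i) Under (S), for every unit vector $a=a(s,Y^TY,\omega)$,*
$$P(p\le\alpha\mid x,W^TW)\le\alpha\quad\text{almost surely on }\{\|x\|\ge\|W\|\}.$$

*(ii) Let $n\to\infty$ with $m$ varying arbitrarily, $\tau\to0$ and $n\tau^2\to\infty$. Suppose that $\hat\lambda_1^2/n\to\gamma_1\in(0,\infty)$ and $\hat r\to r\in(0,1)$ in probability, that $a\perp s$, and that $T$ and $\hat c$ are $O_p(1)$. Then*
$$-2\log(p-\epsilon)=T^{*2}+o_p(1).$$

*(iii) There are models satisfying (S), with $P(\|x\|\ge\|W\|)\to1$, and choices of $a$ as in (i), for which $\liminf P(p\le\alpha)\ge(\alpha-\epsilon)/2$.*

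The event $\|x\|\ge\|W\|$ is the sample form of the identifiability condition $\gamma_1>\gamma_2$. Without conditioning, the type I error is at most $\alpha+P(\|x\|<\|W\|)$.

In part (i) the analyst may also see all singular values and probe loadings, and the entries of $a$ need not be small. By part (ii), the price is that $T^{*2}$ is compared with $\chi^2_2$ instead of $\chi_1^2$. By part (iii), this calibration is sharp to within a factor of two in the level, apart from $\epsilon$.

The proof uses spherical invariance in the manner of Läuter (1996), and the term $\epsilon$ is the device of Berger and Boos (1994). For $m=2$, the function $G$ gives the classical pivot for a principal axis [Creasy (1956); see also Mallows (1961)]. Lemma A.2 shows that this case is the least favorable one for all $m$.

## 4. Examples

By Lemma A.1, limits of $c_n$ can be computed with $x$ in place of $\hat\theta_1$. They then follow from the law of large numbers.

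### 4.1. Known contrasts

If a rule takes its values in a nonrandom subspace of dimension $o(n)$, then $c_n\to0$. This covers the groupwise plug-in directions of Feng and He (2009) and explains why they need no correction.

Next let $a_0$ be a nonrandom unit vector with $\max_i|a_{0i}|\to0$, not necessarily orthogonal to $\mu_1$, and take $a\propto\Pi_{u_1}a_0$. Then $c_n^2=\cot^2\varphi+o_p(1)$, where $\varphi$ is the observed angle between $a_0$ and $u_1$. A prespecified contrast can thus be tested with neither groups nor a tracer.

### 4.2. Bright arrays against dim arrays

Suppose that $\mu_1$ has equal entries and $\theta_1$ is normal. Put $J=\gamma_1\mathcal I=\gamma_1/(\sigma_1^2+\sigma^2)$. Code each array $\pm1$ according to whether $\hat\theta_{1i}$ is above or below the median, and project the result off $u_1$. This rule has
$$c_n^2\to\frac{2(J-1)^2}{\pi J-2}.$$
The worst rule has $c_n^2\to J-1$. It is $a\propto\Pi_{u_1}1_n$, which tests the intercept in the regression of $\hat\theta_2$ on $\hat\theta_1$.

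The simulation model of Feng and He (2009) has $\mu_{1i}=4500$, $\sigma_1^2=150{,}000$ and $\sigma^2=5000$, so $J=131.6$. Table 1 varies $\sigma_2^2$ in that model. Its entries are limits computed from Theorems 2.1 and 3.1, not simulation results.

**Table 1.** Limiting type I errors at nominal level 0.05.

| $r$ | $T$, median split | $T$, worst rule | $T^*$, any rule |
|---|---|---|---|
| 0.0007 (their simulations) | 0.050 | 0.050 | 0.050 |
| 0.05 | 0.077 | 0.093 | 0.050 |
| 0.10 (their screening cutoff) | 0.168 | 0.225 | 0.050 |
| 0.168 (the ratio for CXCL5) | 0.349 | 0.436 | 0.050 |

## 5. Conclusions

Orthogonality of the first two singular vectors does not make it safe to choose a test of the second by looking at the first. The effect of any such choice is nevertheless described by one number, and a tracer of any scale above $n^{-1/2}$ reveals that number. The target direction can then be chosen freely, with no knowledge of $\mu_1$.

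The results have limits. We assume normal errors, or (S), because dependence between $x$ and $W$ could itself be detected by a data-driven direction. The analyst must not see $\hat\theta_2$. Validity conditional on a preliminary screen by $\hat r$ is not established here, and neither are the corresponding results for higher ranks.

## Appendix: Proofs of main results

### A.1. Two lemmas

Let $P_n$ be the law of $(\theta_1,\hat\theta_1,W,\omega)$, and let $Q_n$ be the law of $(\theta_1,x,W,\omega)$. Denote a generic point by $(\theta_1,t,W,\omega)$. Under $Q_n$, the matrix $W$ is independent of $\mathcal G=\sigma(\theta_1,t,\omega)$.

Put $\gamma_j=\sigma^2$ for $j\ge3$, $r_j=\gamma_j/\gamma_1$, and $K=(\gamma_1/\sigma^2-1)^{1/2}>0$. For $2\le j\le m$, define
$$\eta=\frac{t-\theta_1}{\sigma^2},\qquad U_j=\frac{t^TW_j}{\|t\|\sqrt{\gamma_j}},\qquad R_j=\frac{(\Pi_t\eta)^TW_j}{\|\Pi_t\eta\|\sqrt{\gamma_j}},$$
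$$L(U,R)=\prod_{j=2}^m(1-r_j)\exp\Big\{r_jU_j(U_j+KR_j)-\tfrac12(1+K^2)r_j^2U_j^2\Big\}.$$
The product of $L$ and the standard normal density of $(U,R)$ is
$$\prod_{j=2}^m\frac{1-r_j}{2\pi}\exp\Big\{-\tfrac12(1-r_j)^2U_j^2-\tfrac12(R_j-Kr_jU_j)^2\Big\}. \tag{A.1}$$
This is a centered normal density, under which $R_2$ has variance $1+K^2r^2/(1-r)^2$.

**Lemma A.1.** *Assume (M1)–(M4). Apart from a part of mass $o(1)$, $P_n$ has a density $L_n$ with respect to $Q_n$. Under $Q_n$, the sequence $L_n$ is uniformly integrable and $L_n=L(U,R)+o_p(1)$. The sequences $P_n$ and $Q_n$ are mutually contiguous, and $\|\hat\theta_1-x\|=O_p(1)$.*

*Proof.* We may take $\hat\phi_1^T\phi_1\ge0$, since this agrees with our sign convention with probability tending to one.

*Inverting the SVD.* Fix $W$. For $\|t\|>\|W\|$, put
$$\beta=W^Tt/\|t\|^2,\qquad b=(1-\|\beta\|^2)^{1/2},\qquad \chi(t)=(t-W\beta)/b .$$
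With $x=\chi(t)$ and $v=(b,\beta^T)^T$, direct multiplication gives $(x,W)v=t$ and $(x,W)^Tt=\|t\|^2v$. So $\|t\|$ is a singular value of $(x,W)$. It is the unique largest one, because $\hat\lambda_2\le\|W\|$ by interlacing. Hence $\hat\theta_1=t$. Conversely, if $\hat\lambda_1>\|W\|$, the same two singular vector equations force $x=\chi(\hat\theta_1)$.

Given $(\theta_1,W,\omega)$, we have $x\sim N(\theta_1,\sigma^2I_n)$. By a change of variables, the density of $P_n$ with respect to $Q_n$ on $\{\|t\|>\|W\|\}$ is
$$L_n=|\det\nabla\chi(t)|\exp\{-\eta^T\Delta-\|\Delta\|^2/(2\sigma^2)\},\qquad \Delta=\chi(t)-t .$$
Set $L_n=0$ elsewhere. The omitted set has probability $o(1)$ under both laws, since $\hat\lambda_1\ge\|x\|$ and $\gamma_1>\gamma_2$.

*Limits under $Q_n$.* In probability,
$$\frac{\|t\|^2}n\to\gamma_1,\quad\frac{\eta^Tt}n\to1,\quad\frac{\|\Pi_t\eta\|^2}n\to\frac{K^2}{\gamma_1},\quad\frac{W^TW}n\to\operatorname{diag}(\gamma_2,\dots,\gamma_m). \tag{A.2}$$
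The unit vectors along $t$ and $\Pi_t\eta$ are orthogonal and $\mathcal G$-measurable. Their largest entries are $o_p(1)$ by (M2) and (M3). Their inner products with $\mu_2$ are $o_p(1)$ by (M4). The Lindeberg–Feller theorem, applied given $\mathcal G$, shows that $(U,R)$ is asymptotically standard normal. In particular, $\|\beta\|=O_p(n^{-1/2})$.

*The Jacobian.* Differentiation gives $\nabla\chi=b^{-1}(I_n-WW^T/\|t\|^2+\Xi)$, where
$$\|t\|^2\,\Xi=2W\beta t^T+b^{-2}(t-W\beta)(W\beta-2\|\beta\|^2t)^T.$$
The matrix $\Xi$ has rank at most two and norm $O_p(n^{-1/2})$. The inverse of $I_n-WW^T/\|t\|^2$ has norm $O_p(1)$. Therefore
$$\log|\det\nabla\chi|=\tfrac n2\|\beta\|^2+\sum_j\log(1-r_j)+o_p(1).$$

*The exponent.* We have $\Delta=\frac12\|\beta\|^2t-W\beta$, up to a vector of norm $O_p(1/n)$. By (A.2),
$$-\eta^T\Delta-\frac{\|\Delta\|^2}{2\sigma^2}=-\tfrac n2\|\beta\|^2+\eta^TW\beta-\frac{\|W\beta\|^2}{2\sigma^2}+o_p(1).$$
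Also by (A.2),
$$\sqrt n\,\beta_j=\sqrt{r_j}\,U_j+o_p(1),\qquad \eta^TW_j/\sqrt n=\sqrt{r_j}\,(U_j+KR_j)+o_p(1).$$
Since $\gamma_j/\sigma^2=(1+K^2)r_j$, substitution gives $L_n=L(U,R)+o_p(1)$.

The limit in law of $L_n$ is positive, and it has mean one by (A.1). As $E_{Q_n}L_n\to1$, the sequence is uniformly integrable. Mutual contiguity follows by Le Cam's first lemma [van der Vaart (1998), Lemma 6.4]. Finally, $\|\Delta\|=O_p(1)$ under $Q_n$ and hence under $P_n$, where $\Delta=x-\hat\theta_1$. ∎

The second lemma is deterministic and holds for any $m\ge2$. Write $b_j=\hat\phi_j^T\phi_1$, so that $x=\sum_jb_j\hat\lambda_ju_j$ and $\sum_{j=1}^mb_j^2=1$.

**Lemma A.2.** *Let $\|x\|\ge\|W\|>0$, and let $\beta_0$ be a leading unit eigenvector of $W^TW$. Suppose that $\zeta=x^TW\beta_0/(\|x\|\|W\|)$ satisfies $0<\zeta^2<1$. Then $\hat\lambda_1>\hat\lambda_2>0$ and $b_1^2\ge1/2$. Moreover, $\kappa_1^0=x^Tu_2/x^Tu_1$ satisfies*
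$$(\kappa_1^0)^2\le\hat r,\qquad G(\kappa_1^0)^2\le\frac{\zeta^2}{1-\zeta^2}.$$
*The last inequality is an equality when $m=2$.*

*Proof.* Put $S=(x,W)^T(x,W)$, $d_j=\hat\lambda_j^2$, $A=\|x\|^2$ and $y=\|W\|^2$. Let $e_1$ be the first coordinate vector and $e_0=(0,\beta_0^T)^T$. Then
$$(S-yI)e_0=\zeta\sqrt{Ay}\,e_1. \tag{A.3}$$
Interlacing gives $d_2\le y$. The compression of $S$ to $\operatorname{span}(e_1,e_0)$ is nonsingular and not diagonal, so $d_1>y$ and $d_2>0$.

Write the leading eigenvector of $S$ as $(b_1,\beta^T)^T$. Its eigenvalue equation gives
$$(d_1-A)b_1^2=b_1x^TW\beta=\beta^T(d_1I-W^TW)\beta\ge(d_1-y)(1-b_1^2).$$
Since $A\ge y$, we get $b_1^2\ge1/2$. Hence $(\kappa_1^0)^2=\hat r\,b_2^2/b_1^2\le\hat r$.

If $d_2=y$, the inner product of (A.3) with the second eigenvector gives $b_2=0$, and we are done. This case cannot occur when $m=2$. Otherwise put $D=d_1-d_2$ and $w=(y-d_2)/D\in(0,1)$. Ky Fan's inequality gives $A+y\le d_1+d_2$, so $w\le1/2$.

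Solve (A.3) for $e_0$, and use $e_1^Te_0=0$ and $\|e_0\|=1$. This gives
$$\frac{b_1^2}{(1-w)D}=\sum_{j\ge2}\frac{b_j^2}{y-d_j},\qquad \frac1{\zeta^2}=Ay\sum_{j\ge1}\frac{b_j^2}{(d_j-y)^2}. \tag{A.4}$$
The first sum lies between $b_2^2/(wD)$ and $(1-b_1^2)/(wD)$. Thus
$$b_2^2/b_1^2\le w/(1-w)\le1,\qquad b_1^2\le1-w .$$
Because $y-d_j\ge wD$ for $j\ge2$, the second sum in (A.4) is at most
$$\frac{b_1^2}{(1-w)D}\Big\{\frac1{(1-w)D}+\frac1{wD}\Big\}\le\frac1{w(1-w)D^2}.$$
Also $Ay\le(d_1+d_2-y)y=d_1d_2+w(1-w)D^2$. Combining these bounds,
$$\frac{\zeta^2}{1-\zeta^2}\ge\frac{(1-\hat r)^2}{\hat r}\,w(1-w)\ge\frac{(1-\hat r)^2}{\hat r}\,\frac{b_2^2/b_1^2}{(1+b_2^2/b_1^2)^2}=G(\kappa_1^0)^2 .$$
The second step uses that $v/(1+v)^2$ increases on $[0,1]$. When $m=2$, we have $b_1^2=1-w$ and $A+y=d_1+d_2$, so both steps are equalities. ∎

### A.2. Proof of Theorem 2.1

By Lemma A.1, statements of the form $o_p(1)$ or $O_p(1)$ about $(\theta_1,t,W,\omega)$ may be checked under either law. In particular, the conditions of Definition 2.1 hold under $Q_n$. Put
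$$Z=a^TW_2/\sqrt{\gamma_2},\qquad \rho_n=a^T\Pi_t\eta/\|\Pi_t\eta\|.$$

*Step 1: $|T|=|Z|+o_p(1)$.* Write $\hat\theta_2=b_2x+W\beta'$. By consistency of $\hat\phi_2$, the vector $\beta'$ is within $o_p(1)$ of $\pm(1,0,\dots,0)^T$. Orthogonality of $\hat\phi_1$ and $\hat\phi_2$ gives $|b_2|\le\|\beta\|/b=O_p(n^{-1/2})$. Independence under $Q_n$ gives $a^TW=O_p(1)$. Hence $a^Tx=(a^Tt-a^TW\beta)/b=o_p(\sqrt n)$, and
$$a^T\hat\theta_2=\pm a^TW_2+o_p(1).$$
The claim follows from $\hat\lambda_2^2/n\to\gamma_2$.

*Step 2: the conditional law of $Z$.* Under $Q_n$, the conditional law of $(U,R,Z)$ given $\mathcal G$ is within $o_p(1)$, in the bounded Lipschitz metric, of the law of
$$\big(U^\circ,\ R^\circ,\ \delta_n+\rho_nR_2^\circ+\sqrt{1-\rho_n^2}\,N\big). \tag{A.5}$$
Here $U^\circ,R^\circ,N$ are independent and standard normal. This follows from the Lindeberg–Feller theorem along subsequences, since $(\rho_n,\delta_n)$ ranges over a bounded set.

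When the law (A.5) is weighted by $L(U^\circ,R^\circ)$, formula (A.1) shows that its last coordinate becomes
$$N\big(\delta_n,\ 1+\rho_n^2K^2r^2/(1-r)^2\big).$$
Let $h$ be bounded and Lipschitz, and let $\bar h_n$ be its mean under this normal law. For any $\mathcal G$-measurable $\Psi_n$ with $|\Psi_n|\le1$,
$$E_{P_n}[\Psi_n\{h(Z)-\bar h_n\}]=E_{Q_n}[\Psi_n\{h(Z)-\bar h_n\}L_n]+o(1).$$
Replace $L_n$ by $\min\{L(U,R),M\}$. By Lemma A.1, the error tends to zero as $n\to\infty$ and then $M\to\infty$. Conditioning on $\mathcal G$ and using (A.5), we bound the remaining expectation in absolute value by
$$2\|h\|_\infty E\{L(U^\circ,R^\circ)-M\}_++o(1).$$
Let $M\to\infty$. As $\Psi_n$ is arbitrary, $E_{P_n}[h(Z)\mid\mathcal G]-\bar h_n\to0$ in $L^1$.

*Step 3: $K\rho_n=c_n+o_p(1)$.* Work under $Q_n$. From (A.2) and $a^Tt=o_p(\sqrt n)$,
$$K\rho_n=\sqrt{\gamma_1/n}\;a^T\eta+o_p(1).$$
Differentiating the normal convolution $f$ shows that $E(\eta_i\mid t_i)=\ell(t_i-\mu_{1i})$. Given $(t,\omega)$, the $\eta_i$ are independent. Their conditional variances $v_i$ are i.i.d. and integrable, so
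$$\operatorname{Var}(a^T\eta/\sqrt n\mid t,\omega)\le\max_iv_i/n=o_p(1).$$
It follows that
$$\sqrt{\gamma_1/n}\;a^T\eta=c_n+o_p(1). \tag{A.6}$$

Now combine the three steps, and note that $\delta_n$ and $c_n$ depend only on $(t,\omega)$. The approximating normal laws are tight and have densities bounded by one. Convergence for Lipschitz functions therefore gives uniform convergence of the distribution functions. ∎

### A.3. Proof of Corollary 2.2

By Theorem 2.1,
$$P(|T|>z_\alpha)=2E\,\Phi(-z_\alpha/\sqrt{V_n})+o(1),$$
and $V_n\ge1$. Let $l$ be the vector with entries $\ell(t_i-\mu_{1i})$. Under $Q_n$ these are i.i.d. with mean zero and variance $\mathcal I$, and $E\{l_i(t_i-\mu_{1i})\}=1$. Hence $l^Tt/n\to1$ and $\|\Pi_tl\|^2/n\to\mathcal I-1/\gamma_1$. Since $a^Tt=o_p(\sqrt n)$, the Cauchy–Schwarz inequality gives
$$c_n^2\le\gamma_1\mathcal I-1+o_p(1).$$
If $\gamma_1\mathcal I>1$, then $a\propto\Pi_tl$ is a rule and attains this bound. A uniformly random direction has $c_n\to0$ and attains the lower bound. If $\gamma_1\mathcal I=1$, the two bounds coincide. ∎

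### A.4. Proof of Theorem 3.1

Since $a\perp s$, we have $|a^Tu_1|\le\tau\|g\|/\hat\lambda_1\to0$. Thus $a$ is a rule with external randomness $(g,\omega)$, and Theorem 2.1 applies. It remains to prove that $\hat c-c_n=o_p(1)$, which we may do under $Q_n$.

Under $Q_n$ we have $s=\theta_1+\sigma^2\eta+\tau g$, where $\eta\sim N(0,\sigma^{-2}I_n)$. The normal vectors $g/\tau-\eta$ and $\sigma^2\eta+\tau g$ are uncorrelated. So $g/\tau-\eta$ is independent of $(s,\omega)$, and hence of $a$. Whatever the rule,
$$n^{-1/2}a^T(g/\tau-\eta)\sim N\big(0,\ (\tau^{-2}+\sigma^{-2})/n\big),$$
and this is $o_p(1)$. Together with $\|t\|^2/n\to\gamma_1$ and (A.6), it gives
$$\hat c=\|t\|\,a^Tg/(n\tau)=c_n+o_p(1).\qquad∎$$

### A.5. Proof of Theorem 3.2

Suppose that $n\tau^2\to\infty$. For a fixed direction, $\|a-a_0\|=o_p(1)$ and $a_0^Tl=O_p(1)$, so $c_n\to0$. Then $T^*=T+o_p(1)$, and the test of Theorem 3.1 is a valid extension.

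Otherwise, pass to a subsequence on which $n\tau^2$ is bounded. Take $\mu_2=0$, $\sigma_1=0$ and $\mu^2>\sigma_2^2$. Draw $\mu_{11},\mu_{12},\dots$ i.i.d. from $N(0,\mu^2)$, and independently draw $w_1,w_2,\dots$ i.i.d. from $N(0,1)$. Consider two ways to generate $(Y,g,a)$:
$$\text{(A)}\quad a\propto\Pi_s\mu_1,\qquad\qquad\text{(B)}\quad a\propto\Pi_sw .$$

For almost every pair of sequences, (M3) holds and $w/\|w\|$ is a fixed direction. Let $E_n$ be the event that $D_n\ne1\{|T|>z_\alpha\}$. Dominated convergence gives $P_B(E_n)\to0$.

The law of $(Y,g)$ is the same under (A) and (B). Given $(Y,g)$, we have $\mu_1\sim N(kx,k\sigma^2I_n)$ with $k=\mu^2/\gamma_1$. So under (A), the vector $a$ has the conditional law of the normalization of
$$\Pi_s(w+h),\qquad h=\sqrt k\,(x-s)/\sigma .$$
The Cauchy–Schwarz inequality for a normal shift gives
$$P_A(E_n\mid Y,g)\le e^{\|h\|^2/2}P_B(E_n\mid Y,g)^{1/2}.$$
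By Lemma A.1, $\|x-s\|\le\|x-\hat\theta_1\|+\tau\|g\|=O_p(1)$. Hence $P_A(E_n)\to0$. Along a further subsequence, $P_A(E_n\mid\mu_1)\to0$ almost surely. Fix a sequence $\mu_1$ with this property that satisfies (M3).

For this nonrandom $\mu_1$, we have $l=(t-\mu_1)/\sigma^2$, and so $\Pi_t\mu_1=-\sigma^2\Pi_tl$. Also $\|\Pi_s-\Pi_t\|=o_p(1)$. Up to sign, rule (A) is therefore within $o_p(1)$ in norm of the worst rule of Corollary 2.2. It is thus allowed in Step 2, and
$$\limsup P(D_n=1)\ge2\Phi(-z_\alpha/\sqrt{V^*}),\qquad V^*=1+\frac{\mu^2}{\sigma^2}\frac{r^2}{(1-r)^2}.$$
This bound exceeds $\alpha$, and it tends to one as $\sigma_2^2\uparrow\mu^2$. ∎

### A.6. Proof of Theorem 3.3

*Part (i).* Condition throughout on $x$ and $W^TW$, with $\|x\|\ge\|W\|$. Choose $\beta_0$ as a function of $W^TW$. By (S), $W\beta_0/\|W\|$ is uniform on the unit sphere. Hence $1-\zeta^2\sim\mathrm{Beta}(\frac{n-1}2,\frac12)$, and Lemma A.2 applies almost surely. Note that $\zeta$ is a function of $Y^TY$.

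Put $\kappa_2^0=x^Tu_0/x^Tu_1$ and $\kappa^0=(\kappa_1^0,\kappa_2^0)$. Given $Y$, the vector $u_0$ is uniform on the unit sphere of $\{u_1,u_2\}^\perp$. The component of $x$ in that space has squared norm
$$\sum_{j\ge3}b_j^2\hat\lambda_j^2\le b_1^2\hat\lambda_3^2,$$
because $b_1^2\ge1/2$. Together with $(\kappa_1^0)^2\le\hat r$, this gives $P(\kappa^0\notin\mathcal K)\le\epsilon$.

The vector $\nu^0=\nu(\kappa^0)$ is almost surely defined, because $u_2^Ts=\kappa_1^0\,u_1^Ts$ has probability zero given $Y$. It is orthogonal to $s$. It is also orthogonal to $x$, whose projection on $\operatorname{span}(u_1,u_2,u_0)$ is proportional to $u_1+\kappa_1^0u_2+\kappa_2^0u_0$.

Let $O$ be orthogonal with $Ox=x$. The map $(W,g)\mapsto(OW,Og)$ preserves the law. It fixes $Y^TY$ and $\kappa^0$, and it sends $(s,\nu^0)$ to $(Os,O\nu^0)$. Averaging over $O$ shows that, given $(Y^TY,s,\omega)$, the vector $\nu^0$ is uniform on the unit sphere of the $(n-2)$-dimensional space $\{x,s\}^\perp$. Under this conditioning $a$ and $\zeta$ are constant. So $1-(a^T\nu^0)^2$ is conditionally stochastically at least $\mathrm{Beta}(\frac{n-3}2,\frac12)$.

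The law of $1-\zeta^2$ stochastically dominates $\mathrm{Beta}(\frac{n-2}2,\frac12)$. The product of independent $\mathrm{Beta}(\frac{n-3}2,\frac12)$ and $\mathrm{Beta}(\frac{n-2}2,\frac12)$ variables is $\mathrm{Beta}(\frac{n-3}2,1)$. Therefore
$$p^0=\big[\{1-(a^T\nu^0)^2\}(1-\zeta^2)\big]^{(n-3)/2}$$
is stochastically at least uniform on $(0,1)$. When $\kappa^0\in\mathcal K$, Lemma A.2 gives $p\ge\epsilon+p^0$. Hence
$$P(p\le\alpha)\le\epsilon+P(p^0\le\alpha-\epsilon)\le\alpha .$$

*Part (ii).* Let $(s_1,s_2,s_3)$ and $(a_1',a_2',a_3')$ be the inner products of $s$ and of $a$ with $u_1,u_2,u_0$. Since $u_1^Tg$ and $u_2^Tg$ are standard normal,
$$s_1=\hat\lambda_1+O_p(\tau),\qquad s_2=O_p(\tau),\qquad s_3=\tau\sqrt n\,\{1+o_p(1)\}.$$
Also $a^Tg=a_3's_3/\tau+O_p(1)$. It follows that $a_3's_1/s_3=\hat c+o_p(1)$, and so $a_3'=O_p(\tau)$. Then $a\perp s$ gives $a_1'=o_p(1)$. By definition, $a_2'=T/\sqrt n$.

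In these coordinates, $\nu(\kappa)$ is proportional to
$$\big(-\kappa_1+\kappa_2s_2/s_3,\ \ 1-\kappa_2s_1/s_3,\ \ (\kappa_1s_1-s_2)/s_3\big).$$
On $\mathcal K$ we have $\kappa_2=O(n^{-1/2})$. Put $\kappa_1=k/\sqrt n$. Uniformly in $\kappa_2$ and in bounded $k$, the displayed vector has norm $1+o_p(1)$, and
$$n\{a^T\nu(\kappa)\}^2=(T+k\hat c)^2+o_p(1),\qquad nG(\kappa_1)^2=k^2(1-r)^2/r^2+o_p(1).$$

Now $-2\log(p-\epsilon)$ is the infimum over $\mathcal K$ of
$$(n-3)\big[-\log\{1-(a^T\nu)^2\}+\log(1+G^2)\big].$$
The value at $\kappa=0$ is $O_p(1)$, and $|G(\kappa_1)|\ge(1-\hat r)|\kappa_1|/(2\hat r)$ on $\mathcal K$. So, with probability arbitrarily close to one, the infimum may be restricted to bounded $k$. The claim follows from
$$\min_k\Big\{(T+k\hat c)^2+\frac{k^2(1-r)^2}{r^2}\Big\}=\frac{T^2}{1+r^2\hat c^2/(1-r)^2}.$$

*Part (iii).* Take $m=2$, a nonrandom $x$ with $\|x\|^2=n\gamma_1$, and $W\sim N(0,\gamma_2I_n)$ with $0<\gamma_2<\gamma_1$. Let $\tau$ be as in (ii). The variable $Z=\sqrt n\,\kappa_1^0(1-r)/r$ is a function of $Y^TY$. By the equality case of Lemma A.2, $Z^2$ converges in law to $\chi^2_1$. In particular $b_2=O_p(n^{-1/2})$ and $\|x-\hat\theta_1\|=O_p(1)$.

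Let $e=\Pi_sx/\|\Pi_sx\|$. We have
$$\Pi_sx=x-\hat\theta_1-\tau g-\iota s,\qquad \iota=s^T(x-s)/\|s\|^2=O_p(n^{-1/2}+\tau^2).$$
It follows that
$$\|e+g/\sqrt n\|=o_p(1),\qquad\tau\sqrt n\,e^Tu_2=\sqrt{\gamma_1}\,rZ/(1-r)+o_p(1).$$

Put $q=-2\log(\alpha-\epsilon)$. Define $\psi\in(-\pi/2,\pi/2)$ by $\sin\psi=Z/\sqrt q$ if $Z^2<q$, and by $\sin\psi=\sqrt q/Z$ if $Z^2>q$. Using $\omega$, draw $v$ uniformly from the unit sphere of $\{x,s\}^\perp$, and set
$$a=\rho e+\sqrt{1-\rho^2}\,v,\qquad\rho=\frac{\tau(1-r)\tan\psi}{r\sqrt{\gamma_1}}.$$
Here $\rho=o_p(1)$, and we replace it by zero if $|\rho|>1$.

The variable $N=\sqrt n\,v^Tu_2$ is asymptotically standard normal and independent of $Z$, and $v^Tg=O_p(1)$. Thus
$$T=N+Z\tan\psi+o_p(1),\qquad r\hat c/(1-r)=-\tan\psi+o_p(1).$$
Consequently $T^*=N\cos\psi+Z\sin\psi+o_p(1)$. The leading term exceeds $\sqrt q$ whenever $N>0$ and $N^2+Z^2>q$. This event has limiting probability $\frac12e^{-q/2}=(\alpha-\epsilon)/2$, and part (ii) completes the proof. ∎
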